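\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Worst-Case Guarantees for Greedy, Centrality-Based\\
Network Protection with Imperfect Vaccines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy vaccination by degree or PageRank can be completely ineffective on a
directed network. We show that one classical centrality has no such worst case
once the budget is moderately enlarged. This centrality is dynamical importance,
the product of the left and right Perron vectors, recomputed after each
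vaccination. Suppose that a vaccine divides the infection rate of a node in the
linearized SIS model by a finite factor $\kappa$, and let $\xi\in(0,1]$. On every
weighted digraph and for every $k$, the first $O(k\log^2 2k)$ greedy vaccinations
bring the spectral radius within a factor $e^{\xi}$ of the best value achievable
with $k$ vaccines. The implied constant depends only on $\kappa$ and $\xi$, and
not on the size, weights or spectral gap of the network. For $\kappa\ge 8$ and
$\xi\le 1/16$, the worst-case budget overhead of the rule is $(\ln\kappa)/\xi$ up
to factors polylogarithmic in $k$, $\ln\kappa$ and $1/\xi$. A similar guarantee,
with the number of nodes in the logarithm, holds for partial protection under
monotone costs that need not be convex. Weighted in- and out-degree, PageRank and
one-sided eigenvector centrality admit no such guarantee, even when recomputed.
\end{abstract}

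\section{Introduction}

Is there a centrality measure that can be trusted to place protection resources
in every network? In the linearized susceptible-infected-susceptible (SIS) model,
the rate at which a virus dies out is determined by the spectral radius of the
matrix of infection rates. Choosing a few nodes or links to minimize a spectral
radius is NP-hard \cite{VM11,Saha}, so in practice one protects the most central
node, then the next, until the budget runs out.

Many rules of this kind come from eigenvalue perturbation. Restrepo et al.\
\cite{ROH} showed that the \emph{dynamical importance} of a node is approximated
by the product of its left and right Perron entries, and we use the name for this
product. They proposed removing the most important node and recomputing, and
found that this works well on real networks. Van Mieghem et al.\ \cite{VM11}
tested the corresponding rule for links, and Wallinga et al.\ \cite{WBL} used
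eigenvalue sensitivities to target scarce interventions. Tong et al.\ \cite{Tong}
gave a greedy algorithm whose guarantee concerns a first-order surrogate of the
eigenvalue. Avena et al.\ \cite{Avena} recently noted that recomputing the
eigenvector improves that algorithm considerably. The worst-case results are
negative. Zargham and Preciado \cite{ZP} proved that degree and PageRank can be
arbitrarily inefficient on strongly connected digraphs. Saha et al.\ \cite{Saha}
proved polynomial lower bounds for several fixed rankings of links, including the
eigenvector ranking.

Guarantees have so far come from algorithms designed for the purpose. Preciado et
al.\ \cite{PZEJP} solved the continuous allocation problem on digraphs by
geometric programming, for costs that are convex in log scale. For undirected
graphs on $n$ nodes, Saha et al.\ \cite{Saha} came within any fixed factor of a
target spectral radius at $O(\log n)$ times the optimal cost, by covering closed
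walks. Li et al.\ \cite{LEZ} minimized singular values by a Frank--Wolfe method
based on edge centralities, at a rate that depends on a spectral gap. To our
knowledge, no centrality heuristic has been shown to approximate the optimal
spectral radius on all digraphs.

We prove such a guarantee for the rule of Restrepo et al.\ in the model of
\cite{ZP}, where a vaccine divides an infection rate by a finite factor
$\kappa=e^t$. For every weighted digraph, every $k$ and every $\xi\in(0,1]$, the
rule comes within a factor $e^\xi$ of the best spectral radius achievable with
$k$ vaccines after
\begin{equation}\label{eq:intro}
O\!\left(k\,(1+t)\Big(\frac1\xi+\ln(2+t)\Big)\ln^2\!\Big(2+\frac{tk}{\xi}\Big)\right)
\end{equation}
vaccinations (Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}). For
$\kappa\ge8$ and $\xi\le1/16$ it can need $\Omega(kt/\xi)$
(Theorem~\ref{thm:lower}). Both eigenvectors and the recomputation are necessary
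(Theorem~\ref{thm:others}).

The difficulty is that a vaccination is not a small perturbation. It may move the
Perron vectors to another part of the network and leave the eigenvalue almost
unchanged. We therefore measure progress with a family of resolvents, one for each
time scale on which a walk can return to the vaccinated node. Following a
resolvent through rank-one updates is familiar from the barrier method of Batson
et al.\ \cite{BSS} for symmetric matrices. Here the resolvent is taken between the
greedy allocation and the optimal one, and a Cauchy--Schwarz inequality cancels
the asymmetry of the network.

\section{The Network Protection Problem}

We use the heterogeneous SIS model of \cite{PZEJP} and the allocation problem and
efficiency measure of \cite{ZP}.

\subsection{Preliminaries}

A network is a nonnegative $n\times n$ matrix $W$, with an edge $(i,l)$ whenever
$W_{il}>0$. Self-loops are allowed. We assume that the network has a cycle, since
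otherwise the spectral radius $\rho$ is zero under every allocation. Inequalities
between vectors or matrices are entrywise.

An \emph{excursion} from node $i$ is a walk $\omega=(\omega_0,\dots,\omega_\tau)$
of length $\tau\ge1$ that starts and ends at $i$ and does not visit $i$ in between.
Let $N_s(\omega)$ be the number of indices $1\le r\le\tau$ with $\omega_r=s$. The
weight $M(\omega)$ of a walk under a nonnegative matrix $M$ is the product of the
entries along it. We use two standard facts.

\begin{itemize}
\item[(P1)] If $\rho(M)<1$, then $(I-M)^{-1}=\sum_{r\ge0}M^r$, and its $(i,i)$
entry is $1/(1-\sum_\omega M(\omega))$, where the sum is over excursions from $i$.
By scaling and monotone convergence, $\sum_\omega M(\omega)\le1$ whenever
$\rho(M)\le1$.
\item[(P2)] Let $M$ be irreducible, with left and right Perron vectors $u,v$
normalized by $u^\top v=1$. The Markov chain with transition probabilities
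$M_{sl}v_l/(\rho(M)v_s)$ has stationary distribution $\pi_s=u_sv_s$. Its excursion
from $i$ has law $\Prob(\omega)=M(\omega)\rho(M)^{-\tau}$, and
$\E N_s=\pi_s/\pi_i$ \cite[Section 1.7]{Norris}.
\end{itemize}

\subsection{Virus spreading model}

Node $i$ has infection rate $\beta_i\in[\underline\beta,\bar\beta]$, where
$0<\underline\beta<\bar\beta$, and all nodes recover at rate $\delta$. The
linearized mean-field dynamics are $\dot{\mathbf p}=(\diag(\beta)W-\delta I)\mathbf p$,
with decay rate
\[
\epsilon(\beta)=\delta-\rho(\diag(\beta)W).
\]
Protecting node $i$ costs $f_i(\beta_i)$. We assume only that $f_i$ is
non-increasing, vanishes at $\bar\beta$ and is positive elsewhere.

\begin{problem}\label{prob}
Given a budget $C$, the \textbf{Network Protection Problem} is to maximize
$\epsilon(\beta)$ over $\beta\in[\underline\beta,\bar\beta]^n$ subject to
$\sum_i f_i(\beta_i)\le C$.
\end{problem}

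We work in logarithmic coordinates. Put $\kappa=\bar\beta/\underline\beta$,
$t=\ln\kappa$, $x_i=\ln(\bar\beta/\beta_i)\in[0,t]$, and
\[
A(x)=\diag(\bar\beta e^{-x_1},\dots,\bar\beta e^{-x_n})\,W,\qquad F(x)=\ln\rho(A(x)).
\]
The function $F$ is non-increasing in each coordinate, and $F(x+c\one)=F(x)-c$.
Node $i$ is \emph{completely vaccinated} if $x_i=t$. We write $\rho_k^*$ for the
smallest spectral radius obtainable by completely vaccinating $k$ nodes and
leaving the others unprotected.

\subsection{Greedy, Centrality Based Strategies}

\begin{definition}
The \textbf{efficiency} of $\beta$ against a benchmark $\beta^*$ with
$\epsilon(\beta^*)>\epsilon(\bar\beta\one)$ is
\[
Q(\beta)=\frac{\epsilon(\beta)-\epsilon(\bar\beta\one)}{\epsilon(\beta^*)-\epsilon(\bar\beta\one)}.
\]
\end{definition}

Unlike \cite{ZP}, we allow $\beta$ to cost more than the benchmark.

\begin{definition}
The \textbf{dynamical importance} at an allocation $x$ is the vector $\pi$ of (P2)
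for the matrix $A(x)$. If the network is not strongly connected, take any strongly
connected component whose block has spectral radius $\rho(A(x))$, compute $\pi$ on
that block, and set it to zero elsewhere.
\end{definition}

An excursion never leaves its component, so the last sentence of (P2) holds in
either case for every $i$ with $\pi_i>0$. To treat complete and partial
vaccination together, we let protection arrive in doses.

\begin{definition}
A \textbf{dose schedule} gives each node $i$ a finite set of levels in $[0,t]$,
including $0$ and $t$, and a convex, strictly increasing cost $g_i$ on $[0,t]$ that
is linear between consecutive levels and has $g_i(0)=0$. A \emph{dose} raises $x_i$
from one level to the next. Its \emph{size} is the increase in $x_i$, its
\emph{cost} is the increase in $g_i$, and its \emph{price} is cost divided by size.
\end{definition}

\begin{definition}
The \textbf{greedy rule} starts from $x=0$. At each step it computes $\pi$ at the
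current allocation. Among the nodes with $x_i<t$, it gives a dose to one that
maximizes $\pi_i$ divided by the price of its next dose. For $\sigma\ge1$, the
\textbf{$\sigma$-greedy rule} may choose any node whose ratio is within a factor
$\sigma$ of the maximum. The rule stops when every node with $\pi_i>0$ is
completely vaccinated.
\end{definition}

The parameter $\sigma$ allows for approximately computed centralities. When the
rule stops, $F(x)$ equals its minimum $F(t\one)$. The question is how much the rule
spends before it approaches a given benchmark.

\section{Analytical Results}

Fix a dose schedule with all sizes at most $h$, a run $x^0,x^1,\dots$ of the
$\sigma$-greedy rule, and a benchmark $x^*\in[0,t]^n$ with $x^*\ne0$. Put
\[
m_s=g_s(x_s^*),\qquad C=\sum_s m_s .
\]
Let $K>0$ be any number such that the doses costing less than $C/K$ have total
cost at most $C$. The total number of doses is one valid choice, and $C$ divided by
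the cost of the cheapest dose is another. Fix $\xi\in(0,1]$ and put
\[
\Lambda=\ln\Big(2+\frac{48\sigma hK}{\xi}\Big),\qquad \lambda_0=\tfrac12e^{-\Lambda}.
\]

Step $j$ leads from $x^j$ to $x^{j+1}$ by giving node $i_j$ a dose of size $h_j$,
cost $c_j$ and price $p_j=c_j/h_j$. Define the gap and the missing protection by
\[
\gamma_j=F(x^j)-F(x^*),\qquad d^j_s=\max\{x^*_s-x^j_s,0\}.
\]
Both are non-increasing in $j$, and $\gamma_0\le t$. In the three lemmas below we
fix $a\ge\xi$ and consider the set of steps
\[
\mathcal J_a=\{j:\ a<\gamma_j\le2a\}.
\]
For $j\in\mathcal J_a$, let $\Prob_j$ and $\E_j$ refer to the excursion from $i_j$
given by (P2) for $A(x^j)$. Define the random variables and functions
\[
Y=\sum_s d^j_sN_s,\qquad Z=a\tau+Y,\qquad
\psi_j(\lambda)=\E_j\big[1-e^{-\lambda Z}\big],\qquad
y_j(\lambda)=\E_j\big[Ye^{-\lambda Z}\big].
\]
Thus $Y$ is the amount of missing protection that the excursion meets. Both $Y$ and
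$Z$ have finite mean by (P2).

\begin{lemma}\label{lem:basic}
For every $j\in\mathcal J_a$ and every node $s$,
\begin{align}
m_s&\ge\frac{p_j}{\sigma}\,d^j_s\,\E_jN_s,\label{eq:spread}\\
\E_j\big[e^{a\tau-Y}\big]&\le1.\label{eq:hit}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:spread} is trivial if $d^j_s=0$. Otherwise $x^j_s<t$, so $s$
has a next dose, of price $p$ say. Convexity of $g_s$ gives $m_s\ge p\,d^j_s$. The
greedy choice gives $\pi_s/p\le\sigma\pi_{i_j}/p_j$, which by (P2) reads
$p\ge(p_j/\sigma)\E_jN_s$.

For \eqref{eq:hit}, note that $x^j+d^j\ge x^*$, so $M=e^{-F(x^*)}A(x^j+d^j)$ has
$\rho(M)\le1$. An excursion leaves each node $s$ exactly $N_s$ times, so
$M(\omega)=\Prob_j(\omega)e^{\gamma_j\tau-Y}$. Now use (P1) and $\gamma_j>a$.
\end{proof}

By \eqref{eq:hit}, excursions from the chosen node must meet the nodes that the
benchmark protects. By \eqref{eq:spread}, they cannot concentrate on a few cheap
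ones. We next bound the quantity $\lambda y_j^2/\psi_j$ from below for each step,
and then from above for all steps together.

\begin{lemma}\label{lem:lower}
If $j\in\mathcal J_a$ and $c_j\ge C/K$, then
\[
\int_{\lambda_0}^{1/2}\frac{\lambda\,y_j(\lambda)^2}{\psi_j(\lambda)}\,d\lambda
\ \ge\ \frac{1}{4\Lambda}\cdot\frac{a}{a+2}.
\]
\end{lemma}

\begin{proof}
We omit the index $j$ from $\E$, $\psi$ and $y$. The function $\psi$ is increasing,
with $\psi'(\lambda)=\E[Ze^{-\lambda Z}]$. Since $Z\ge a$ and
$1-e^{-r}\ge r/(1+r)$ for $r\ge0$,
\begin{equation}\label{eq:top}
\psi(\tfrac12)\ge\frac{a}{a+2}\ge\frac{\xi}{3}.
\end{equation}
Summing \eqref{eq:spread} over $s$ gives $\E Y\le\sigma C/p_j\le\sigma hK$. Jensen's
inequality and \eqref{eq:hit} give $a\E\tau\le\E Y$. Therefore
\begin{equation}\label{eq:bottom}
\psi(\lambda_0)\le\lambda_0\E Z\le2\lambda_0\sigma hK\le\frac{\xi}{48}\le\frac{\psi(1/2)}{16}.
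\end{equation}
Next, $a\tau-Y=Z-2Y$ and $e^{Z-2Y}\ge e^{-\lambda Z}(1+Z-2Y)$. Taking expectations
and using \eqref{eq:hit} gives $1\ge(1-\psi)+\psi'-2y$, that is,
$y\ge(\psi'-\psi)/2$. With \eqref{eq:bottom} this yields
\[
\int_{\lambda_0}^{1/2}\frac{y}{\sqrt\psi}\,d\lambda
\ge\sqrt{\psi(\tfrac12)}-\sqrt{\psi(\lambda_0)}-\tfrac14\sqrt{\psi(\tfrac12)}
\ge\tfrac12\sqrt{\psi(\tfrac12)}.
\]
Since $\int_{\lambda_0}^{1/2}d\lambda/\lambda=\Lambda$, the Cauchy--Schwarz
inequality bounds the square of the left side by
$\Lambda\int_{\lambda_0}^{1/2}(\lambda y^2/\psi)\,d\lambda$. The claim follows from
\eqref{eq:top}.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\lambda\in(0,\frac12]$,
\[
\sum_{j\in\mathcal J_a}c_j\,\frac{\lambda\,y_j(\lambda)^2}{\psi_j(\lambda)}
\ \le\ \frac{3\sigma(h+2)\,C}{2\lambda}.
\]
\end{lemma}

\begin{proof}
Cover $(a,2a]$ by $\lfloor1/\lambda\rfloor+1\le3/(2\lambda)$ intervals of the form
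$[b-\lambda a,b)$, and fix one of them. The steps of $\mathcal J_a$ whose gap lies
in this interval are consecutive, say $j_0,\dots,j_1$. It suffices to show that
they contribute at most $\sigma(h+2)C$ to the sum.

\emph{The potential.} Let $z=e^{F(x^*)+b}$, which exceeds $\rho(A(x^{j_0}))$. The
vector $v=(I-A(x^{j_0})/z)^{-1}\one$ is positive, and $A(x^j)v<zv$ for all
$j\ge j_0$. For $j_0\le j\le j_1+1$ define
\[
M_j=\frac{A(x^j+\lambda d^j)}{z},\qquad
w^j_s=\big(1-e^{-\lambda d^j_s}\big)v_s .
\]
Then $M_jv<v$, so $\rho(M_j)<1$. Also $M_jv+w^j\le v$, so the vector
$H^j=(I-M_j)^{-1}w^j$ satisfies $0\le H^j\le v$. Hence
\[
\Phi_j=\sum_s m_s\frac{H^j_s}{v_s}\in[0,C].
\]
We will show that for $j_0\le j\le j_1$,
\begin{equation}\label{eq:drop}
\Phi_j-\Phi_{j+1}\ge\frac{c_j}{\sigma(h+2)}\cdot\frac{\lambda\,y_j(\lambda)^2}{\psi_j(\lambda)} .
\end{equation}
Summing \eqref{eq:drop} over $j$ then completes the proof.

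\emph{The effect of one dose.} Write $i,M,w,d$ for $i_j,M_j,w^j,d^j$. Put
$G=(I-M)^{-1}$ and $\alpha=1-e^{-h_j/2}$. Step $j$ changes $x^j+\lambda d^j$ only in
coordinate $i$, which grows by at least $(1-\lambda)h_j\ge h_j/2$. Thus
$M_{j+1}\le M-\alpha\,\mathbf e_i\mathbf e_i^\top M$, where $\mathbf e_i$ is the
$i$th unit vector. Also $w^{j+1}\le w$. By monotonicity of the series in (P1),
\[
H^{j+1}\le(I-M+\alpha\,\mathbf e_i\mathbf e_i^\top M)^{-1}w .
\]
The Sherman--Morrison formula and $(MG)_{ii}=G_{ii}-1\ge0$ now give
\begin{equation}\label{eq:SM}
H^j_s-H^{j+1}_s\ge\frac{\alpha\,G_{si}\,(MGw)_i}{1+\alpha(G_{ii}-1)}
\ge\frac{\alpha\,G_{si}\,(MGw)_i}{G_{ii}} .
\end{equation}

Let $r_s$ be the total $M$-weight of the walks from $s$ that end at their first
visit to $i$, so that $r_i=1$. Let $q_s$ be the total $M$-weight of the walks of
positive length from $i$ to $s$ with no interior visit to $i$. Cutting a walk at
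its first visit to $i$ gives $G_{si}=r_sG_{ii}$. Cutting it at its last departure
from $i$ gives $(MG)_{is}=G_{ii}q_s$. Cutting an excursion at a marked visit to $s$
gives
\begin{equation}\label{eq:qr}
q_sr_s=\sum_\omega M(\omega)N_s(\omega).
\end{equation}
Multiply \eqref{eq:SM} by $m_s/v_s$, sum over $s$, and apply Cauchy--Schwarz:
\begin{align}
\Phi_j-\Phi_{j+1}
&\ge\alpha\,G_{ii}\Big(\sum_s\frac{m_sr_s}{v_s}\Big)
\Big(\sum_s q_sv_s\big(1-e^{-\lambda d_s}\big)\Big)\nonumber\\
&\ge\alpha\,G_{ii}\Big(\sum_s\sqrt{m_s\,q_sr_s\,\big(1-e^{-\lambda d_s}\big)}\Big)^2.\label{eq:CS}
\end{align}
The vector $v$, whose entries can differ by arbitrarily large factors in a directed
network, has now cancelled.

\emph{Comparison with the excursion law.} Since $b-\gamma_j\le\lambda a$, every
excursion from $i$ satisfies
\[
M(\omega)=\Prob_j(\omega)\,e^{-(b-\gamma_j)\tau-\lambda Y}\ge\Prob_j(\omega)\,e^{-\lambda Z}.
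\]
By (P1), $G_{ii}\ge1/\psi_j(\lambda)$. By \eqref{eq:qr}, $q_sr_s\ge\nu_s$, where
$\nu_s=\E_j[N_se^{-\lambda Z}]$. An excursion that visits $s$ has $Z\ge d_s$, so
$\E_jN_s\ge e^{\lambda d_s}\nu_s$. Combining these bounds with \eqref{eq:spread},
\[
m_s\,q_sr_s\big(1-e^{-\lambda d_s}\big)
\ge\frac{p_j}{\sigma}\,d_s\big(e^{\lambda d_s}-1\big)\nu_s^2
\ge\frac{p_j\lambda}{\sigma}\,(d_s\nu_s)^2 .
\]
Since $\sum_sd_s\nu_s=y_j(\lambda)$, inequality \eqref{eq:CS} gives
\[
\Phi_j-\Phi_{j+1}\ge\frac{\alpha p_j}{\sigma}\cdot\frac{\lambda\,y_j(\lambda)^2}{\psi_j(\lambda)} .
\]
Finally $\alpha\ge h_j/(h_j+2)$, so $\alpha p_j\ge c_j/(h+2)$. This proves
\eqref{eq:drop}.
\end{proof}

Lemma~\ref{lem:upper} does not require the eigenvalue to fall by any definite
amount at any step. This is why no spectral gap appears in the main result.

\begin{theorem}\label{thm:main}
Consider any network, any dose schedule with sizes at most $h$, and any benchmark
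$x^*\in[0,t]^n$ of cost $C=\sum_sg_s(x^*_s)>0$. Let $\xi\in(0,1]$, and let $K>0$ be
such that the doses costing less than $C/K$ have total cost at most $C$. Then every
run of the $\sigma$-greedy rule reaches an allocation $x$ with
$\rho(A(x))\le e^\xi\rho(A(x^*))$ at total cost at most $\Gamma C$, where
\begin{equation}\label{eq:Gamma}
\Gamma=1+6\sigma(h+2)\Big(\frac6\xi+\log_2(1+t)\Big)\ln^2\!\Big(2+\frac{48\sigma hK}{\xi}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The run ends with a gap of at most zero, so it suffices to bound the total cost of
the steps with $\gamma_j>\xi$. Those with $c_j<C/K$ cost at most $C$ together. For
the others, integrate Lemma~\ref{lem:upper} over $[\lambda_0,\frac12]$ and apply
Lemma~\ref{lem:lower}. For each $a\ge\xi$ this gives
\[
\sum_{j\in\mathcal J_a,\ c_j\ge C/K}c_j\le6\sigma(h+2)\Lambda^2\Big(1+\frac2a\Big)C .
\]
Since $\gamma_j\le t$, each step with $\gamma_j>\xi$ lies in $\mathcal J_a$ for some
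$a\in\{\xi,2\xi,4\xi,\dots\}$ with $a<t$. The number of these values is at most
$1+\log_2((1+t)/\xi)\le\log_2(1+t)+2/\xi$, and the sum of $2/a$ over them is at most
$4/\xi$. Adding the bounds gives \eqref{eq:Gamma}.
\end{proof}

We apply Theorem~\ref{thm:main} first to complete vaccination, the type of strategy
studied in \cite{ZP}, and then to Problem~\ref{prob} in general.

\begin{corollary}\label{cor:complete}
On any network, completely vaccinate the unvaccinated node of largest dynamical
importance, recompute, and repeat. For every $1\le k\le n$ and $\xi\in(0,1]$, the
spectral radius falls to $e^\xi\rho_k^*$ or below within $\Gamma k$ vaccinations,
where $\Gamma$ is given by \eqref{eq:Gamma} with $\sigma=1$, $h=t$ and $K=k$.
\end{corollary}

\begin{proof}
Use the levels $\{0,t\}$ and $g_i(x)=x/t$, and let the benchmark be an optimal set
of $k$ nodes. Then $C=k$, and no dose costs less than $C/K=1$.
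\end{proof}

This is the bound \eqref{eq:intro}. The vaccination order depends on neither $k$ nor
$\xi$, so a single ranking of the nodes serves every budget. Let
$\rho_0=\rho(\bar\beta W)$ and suppose that $\rho_k^*<\rho_0$. Against the best $k$
nodes, the first $\Gamma k$ nodes of this ranking have efficiency
\[
Q\ge1-(e^\xi-1)\frac{\rho_k^*}{\rho_0-\rho_k^*}.
\]
In particular $Q\ge1-2\xi$ whenever $k$ vaccines can halve the spectral radius.

\begin{corollary}\label{cor:general}
Let $\xi\in(0,1]$ and $J=\lceil t/\xi\rceil$. For any costs $f_i$ as in
Problem~\ref{prob} there is a dose schedule, depending only on the costs and $\xi$,
with the following property. On any network, for any $\beta^*$ that is feasible with
budget $C$, the greedy rule reaches an allocation $\hat\beta$ with
\[
\rho(\diag(\hat\beta)W)\le e^{2\xi}\rho(\diag(\beta^*)W),\qquad
\sum_if_i(\hat\beta_i)\le\Gamma C .
\]
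Here $\Gamma$ is given by \eqref{eq:Gamma} with $\sigma=1$, $h=t$ and $K=nJ$. If each
$x\mapsto f_i(\bar\beta e^{-x})$ is convex, one may take $h=t/J\le\xi$.
\end{corollary}

\begin{proof}
Let $g_i$ be the largest convex function on $[0,t]$ that is at most
$f_i(\bar\beta e^{-x})$ on the grid $\{0,t/J,\dots,t\}$. Take as levels the grid
points where equality holds. This is a dose schedule with at most $nJ$ doses, and the
$g$-cost of a greedy allocation is its true cost. In the convex case every grid point
is a level. Round the logarithmic coordinates of $\beta^*$ down to the grid. This
raises $F$ by at most $\xi$ and gives a point of $g$-cost at most $C$. If that point
is zero, take $\hat\beta=\bar\beta\one$. Otherwise use it as the benchmark in
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The results also apply to the protection of links, where each edge $e=(i,l)$ has its
own rate $\beta_e$. Define matrices $T$ and $U$ by $T_{ie}=1$ and $U_{el}=W_{il}$,
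with all other entries zero. The matrix of infection rates is $T\diag(\beta)U$, and it
has the same spectral radius as $\diag(\beta)UT$. Link protection in $W$ is therefore
node protection in $UT$. The importance of $e$ is proportional to
$u_i\beta_eW_{il}v_l$, which is the link score of \cite{ROH,VM11}.
\end{remark}

Apart from logarithms, the overhead in Corollary~\ref{cor:complete} is $(1+t)/\xi$.
We now show that a factor of order $t/\xi$ does occur.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $0<\xi\le1/16$, and suppose that
$N=\lfloor\ln(\kappa/4)/(16\xi)\rfloor\ge1$. There is a strongly connected network
on $9kN$ nodes on which the rule of Corollary~\ref{cor:complete} still has spectral
radius greater than $e^\xi\rho^*_k$ after $kN$ vaccinations.
\end{theorem}

\begin{proof}
By rescaling $W$ we may take $\bar\beta=1$. Put
\[
L=8N,\qquad\eta=4\xi,\qquad B=e^{2\xi L},\qquad
w_l=2\eta^2B(1+2\eta)^{N-l}\quad(1\le l\le N).
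\]
Then $\sum_lw_l=\eta B\big((1+2\eta)^N-1\big)$, $(1+2\eta)^N\le e^{\xi L}$ and
$4e^{2\xi L}\le\kappa$.

Arrange $k$ segments in a ring. A segment consists of a directed path on $L$ nodes
with unit weights, together with $N$ decoys. The last path node has an edge of weight
$B$ to the first path node of the next segment, and an edge of weight $w_l$ to decoy
$l$. Each decoy has a unit self-loop and a unit edge to the first path node of the
next segment.

Divide all weights by $z>1$. If the path of a segment is unvaccinated, the walks
that cross the segment once have total weight $z^{-L}S(z)$, where
\[
S(z)=B+\sum_{l=1}^N\frac{w_l\beta_l}{z-\beta_l}.
\]
Vaccinating a path node divides this weight by $\kappa$. The product of the $k$
crossing weights is the total weight of the excursions from a path node. By (P2) it
is at most $1$ exactly when $\rho\le z$. We draw three conclusions.
\begin{enumerate}
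\item Without protection, $S(1+\eta)=B(1+2\eta)^N\le e^{3\xi L}\le(1+\eta)^L$. Hence
$\rho\le1+\eta$ under every allocation.
\item If no path node is vaccinated, then $\rho>e^{2\xi}$, because $S>B$.
\item We have $S(e^\xi)\le4Be^{\xi L}\le\kappa e^{\xi L}$. Vaccinating one path node
in each segment therefore shows that $\rho^*_k\le e^\xi$.
\end{enumerate}

It remains to show that the rule takes all $kN$ decoys first. Suppose that no path
node is vaccinated, and let $l$ be the smallest index of an unvaccinated decoy in
some segment. Put $z=\rho\in(1,1+\eta]$. For that segment,
\[
(z-1)S(z)\le\eta B+\sum_{l'\ge l}w_{l'}+\frac{\eta}{\kappa-1}\sum_{l'<l}w_{l'}
\le\frac{(1+2\eta)w_l}{2\eta}+\eta^2B\le\frac{(1+3\eta)w_l}{2\eta}.
\]
An excursion from a path node visits every path node once. It enters decoy $l$ with
probability $w_l/((z-1)S(z))$, and then visits it $z/(z-1)\ge1/\eta$ times on
average. By (P2), the importance of decoy $l$ is at least $2/(1+3\eta)>1$ times that
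of any path node. The next choice is therefore a decoy.
\end{proof}

With $k=1$, $\xi$ fixed and $\kappa$ growing, Theorem~\ref{thm:lower} gives networks
where the rule needs more than $n/9$ vaccines to compete with one. The dependence of
our guarantee on $\kappa$ is thus essential.

\begin{remark}
Geometric programming gives a useful comparison. The function $F$ is convex
\cite{Kingman}, so one can minimize it over $[0,t]^n$ subject to $\sum_ix_i\le kt$, as
in \cite{PZEJP}. Completely vaccinating the nodes with $x_i\ge\xi$ then uses at most
$kt/\xi$ vaccines and gives $\rho\le e^\xi\rho^*_k$. For $\kappa\ge2$,
Corollary~\ref{cor:complete} matches this bound up to logarithmic factors, without
solving the program or knowing the budget.
\end{remark}

The counterexamples of \cite{ZP,Saha} concern rankings that are computed once. Our
last theorem, whose networks are in the same spirit, shows that neither recomputation
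nor the right centrality is enough alone.

\begin{theorem}\label{thm:others}
Fix $\kappa>1$, $N\ge1$ and $\zeta>0$. For each rule below there is a strongly
connected network on which its first $N$ complete vaccinations have efficiency at most
$\zeta$ against the best two nodes.
\begin{itemize}
\item[(a)] Greedy vaccination by weighted in-degree, weighted out-degree, the left
Perron vector, the right Perron vector, or weighted PageRank in either direction,
recomputed from $A(x)$ after each step. PageRank teleports uniformly with any fixed
probability $\alpha\in(0,1)$.
\item[(b)] Greedy vaccination by dynamical importance computed once, at $x=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar\beta=1$. For (a), use a hub $0$ and decoys $l=1,\dots,N$, with
\[
W_{00}=1,\qquad W_{ll}=1/\kappa,\qquad W_{0l}=R,\qquad W_{l0}=R^{-2},
\]
and let $R\to\infty$. A diagonal similarity makes all off-diagonal entries
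$O(R^{-1/2})$, so $\rho(\diag(\beta)W)\to\beta_0$. The same holds for $W^\top$. In both
networks, vaccinating only decoys has efficiency tending to zero.

Suppose that the hub is unvaccinated. In $W$, each decoy has column sum at least $R$
and left Perron entry $u_l\ge Ru_0/\rho$, while the column sum of the hub tends to $1$.
In $W^\top$ the same statements hold for the row sums and right Perron entries of the
unvaccinated decoys. For PageRank, use $W$ if the walk follows the edges and $W^\top$ if
it reverses them. Every transition probability of the walk into the hub tends to $0$,
and the probability of staying at a decoy tends to $1$. The PageRank of the hub
therefore tends to $\alpha/(N+1)$, while that of each decoy is at least $1/(N+1)-o(1)$.
So for large $R$ each rule takes the $N$ decoys first.

For (b), use nodes $0,0',1,\dots,N$ with $W_{00}=W_{0'0'}=1$,
$W_{0l}=W_{l0}=\theta$ and $W_{00'}=W_{0'0}=\theta'$. For fixed $\theta>0$ the star on
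$0,1,\dots,N$ has spectral radius greater than $1$. Hence $0'$ has the smallest
importance once $\theta'$ is small enough. It is then left unvaccinated, and
$\rho\ge1$. As $\theta,\theta'\to0$ we have $\rho_0\to1$, while vaccinating $0$ and
$0'$ gives a spectral radius tending to $1/\kappa$. The efficiency tends to zero.
\end{proof}

\section{Computational Example}

We return to the network $G$ of \cite{ZP}, where every quantity has a closed form. Six
workers form a directed cycle, and three administrators each have an edge to every
worker. The parameters are $\bar\beta=0.5$, $\underline\beta=0.01$, $\delta=0.3$ and
$C=3$, with cost $f(\beta)=(\bar\beta/\beta-1)/49$. The spectral radius is the geometric
mean of the workers' infection rates, so the optimum gives every worker
$\beta=1/51$. Out-degree and PageRank spend the whole budget on the administrators
\cite{ZP}.

Dynamical importance is always $1/6$ on each worker and $0$ on each administrator. Split
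a complete vaccination into $J$ doses of equal size. The greedy rule then treats the
workers in turn, and after $D$ doses $\rho=0.5\cdot50^{-D/(6J)}$. Table~\ref{tab} shows
the outcome when the rule stops at the first dose it cannot afford. No extra budget is
needed in this example.

\begin{table}[h]
\centering
\caption{Allocations on the network $G$ of \cite{ZP} with budget $3$}\label{tab}
\begin{tabular}{lccccc}
\hline
Strategy & Doses & Cost & $\rho$ & $\epsilon$ & $Q$\\
\hline
Out-degree or PageRank & 3 & 3.00 & 0.500 & $-0.200$ & 0\\
Dynamical importance, $J=1$ & 3 & 3.00 & 0.071 & 0.229 & 0.89\\
Dynamical importance, $J=2$ & 8 & 2.50 & 0.037 & 0.263 & 0.96\\
Dynamical importance, $J=4$ & 19 & 2.82 & 0.023 & 0.277 & 0.99\\
Optimum & -- & 3.00 & 0.020 & 0.280 & 1\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Greedy, centrality-based protection can be made reliable on every directed network.
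For vaccines of fixed finite strength and a fixed tolerance, recomputed dynamical
importance competes with the best $k$ vaccinations using $O(k\log^2 2k)$ of its own.
It suffices to know the centralities within a constant factor. When a heuristic is to
be used, these results support multiplying the left and right Perron vectors and
recomputing them after each step.

Our upper and lower bounds differ by logarithmic factors, and we have not optimized
the constants. In particular, we do not know whether the overhead must grow with $k$
at all.

\begin{thebibliography}{99}

\bibitem{VM11} P.~Van Mieghem, D.~Stevanovi\'c, F.~Kuipers, C.~Li, R.~van de Bovenkamp,
D.~Liu, and H.~Wang, ``Decreasing the spectral radius of a graph by link removals,''
\emph{Phys. Rev. E}, vol.~84, 016101, 2011.

\bibitem{Saha} S.~Saha, A.~Adiga, B.~A. Prakash, and A.~K.~S. Vullikanti,
``Approximation algorithms for reducing the spectral radius to control epidemic
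spread,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2015. arXiv:1501.06614.

\bibitem{ROH} J.~G. Restrepo, E.~Ott, and B.~R. Hunt, ``Characterizing the dynamical
importance of network nodes and links,'' \emph{Phys. Rev. Lett.}, vol.~97, 094102, 2006.

\bibitem{WBL} J.~Wallinga, M.~van Boven, and M.~Lipsitch, ``Optimizing infectious
disease interventions during an emerging epidemic,'' \emph{Proc. Natl. Acad. Sci. USA},
vol.~107, pp.~923--928, 2010.

\bibitem{Tong} H.~Tong, B.~A. Prakash, C.~Tsourakakis, T.~Eliassi-Rad, C.~Faloutsos, and
D.~H. Chau, ``On the vulnerability of large graphs,'' in \emph{Proc. IEEE Int. Conf.
Data Mining}, 2010.

\bibitem{Avena} L.~Avena, A.~Gaudilli\`ere, I.~Gurewitsch, A.~Randriamandroso, and
A.~Troiani, ``Network node immunization: improving Netshield algorithm through random
rooted forests,'' arXiv:2606.04131, 2026.

\bibitem{ZP} M.~Zargham and V.~M. Preciado, ``Worst-case scenarios for greedy,
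centrality-based network protection strategies,'' arXiv:1401.5753, 2014.

\bibitem{PZEJP} V.~M. Preciado, M.~Zargham, C.~Enyioha, A.~Jadbabaie, and G.~J. Pappas,
``Optimal resource allocation for network protection against spreading processes,''
\emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~99--108, 2014.

\bibitem{LEZ} D.~Li, T.~Eliassi-Rad, and H.~R. Zhang, ``Optimal intervention on weighted
networks via edge centrality,'' arXiv:2303.09086, 2023.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, pp.~1704--1721, 2012.

\bibitem{Norris} J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{Kingman} J.~F.~C. Kingman, ``A convexity property of positive matrices,''
\emph{Quart. J. Math.}, vol.~12, pp.~283--284, 1961.

\end{thebibliography}
\end{document}
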